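# Maximum likelihood without a sieve in general censoring models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A survival time is recorded exactly if it falls outside an independent random set; otherwise only the set is recorded. We show that the unrestricted nonparametric maximum likelihood estimator is strongly consistent for every measurable random set, provided that almost every value has a positive chance of being seen. No entropy or regularity condition is needed. We give a finite sample bound with a universal constant and an extension to covariates. If the chance of exact observation is bounded below, the estimator is asymptotically normal and efficient except in one explicitly described case, where a half-normal term appears. The proofs rest on a symmetry between the survival time and the censoring set.

*Keywords:* censoring by random sets, nonparametric maximum likelihood, universal consistency, inverse probability weighting

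## 1 Introduction

Our subject is the general censoring model of Döhler and Rüschendorf (2002). A survival time $T$ with distribution $F$ on $\mathcal T=[0,1]$ is paired with an independent random set $Z$ with unknown distribution $G$. We see $T$ if $T\notin Z$, and we see $Z$ otherwise. The set takes values in a measurable space $\mathcal Z$ of subsets of $\mathcal T$, which we may suppose to contain $\emptyset$. The only requirement is that $\{(t,z):t\in z\}$ be product measurable. Put
$$\pi(t)=G\{z:t\notin z\}.$$
An observation lies in the disjoint union $\mathcal O=\mathcal T\sqcup\mathcal Z$ and has distribution
$$P(dt)=\pi(t)F(dt),\qquad P(dz)=F(z)G(dz).\tag{1.1}$$
In an iid sample $O_1,\dots,O_n$ the index $i$ always refers to exact observations $T_i$, the index $j$ to censored observations $Z_j$, and $k$ to both. Reading $O_i$ as the set $\{T_i\}$, an *ML-estimator* $\widehat F_n$ is any maximizer of
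$$L_n(H)=\sum_{k=1}^n\log H(O_k)\tag{1.2}$$
over all probability measures $H$ on $\mathcal T$.

Döhler and Rüschendorf allow covariates and maximize the likelihood over a sieve of log-densities whose total weight grows at most logarithmically in $n$. They obtain Kullback-Leibler consistency for continuous densities bounded away from zero. We ask whether the distribution function can be estimated in their model with no sieve at all.

There is reason to expect that it cannot. Let $Z$ be a uniform random rotation, modulo 1, of a dense open set of measure $1/2$. Then $\pi\equiv1/2$, yet every interval contains points lying in *all* observed censoring sets. Thus the sets $\{z:t\in z\}$ do not form a Glivenko-Cantelli class, and mass at one such point raises every censored term of (1.2). In other models with complicated censoring regions the ML-estimator is known to be inconsistent (see van der Laan (1996) and Maathuis and Wellner (2008)).

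The positive results known to us restrict the shape of the sets. For right censoring, (1.2) gives the Kaplan-Meier estimator, for which Bitouzé, Laurent, and Massart (1999) proved a finite sample inequality. Intervals $Z$ give the middle censoring model of Jammalamadaka and Mangalam (2003). Consistency there was studied by these authors and by Shen (2011), and Jammalamadaka and Iyer (2004) proved weak convergence for a modified estimator. Huang (1999) established asymptotic normality for partly interval-censored data. Van der Vaart and Wellner (2000) proved consistency for censoring by partitions whose cells belong to a VC-class.

We show that in the model (1.1) no such restriction is needed: every ML-estimator is consistent as soon as $\pi>0$ $F$-a.e. For continuous $F$ this condition is necessary for identifiability, since an absolutely continuous redistribution of $F$ within $\{\pi=0\}$ leaves $P$ unchanged. The result is particular to this model. It fails if one is also told which of two parts of $Z$ contains $T$.

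Three ingredients of the proof are familiar. These are the first order conditions for a likelihood over a convex set (Lindsay (1983)), comparison with a discrete measure built from the true parameter (as in Murphy (1994)), and fitting the censoring mechanism together with $F$ (as in Gill, van der Laan, and Robins (1997)). What replaces an entropy condition is that exactly one member of the pair $(T,Z)$ is reported, so that the model is symmetric in $F$ and $G$.

Section 2 contains the main result (Theorem 2.2), its extension to covariates and the counterexample just mentioned. The moment inequality on which it depends is proved in section 3. Section 4 gives the limit distribution, and some standard tools are collected in the appendix. All statements hold for every choice of $\widehat F_n$, with outer expectations if the choice is not measurable. We write $\|\cdot\|_\infty$ for the supremum distance of distribution functions, $P_n$ for the empirical measure of the $O_k$, and $H\varphi=\int\varphi\,dH$.

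## 2 Consistency of the unrestricted ML-estimator

The likelihood depends only on the masses of finitely many sets, so maximizers exist, and $\widehat F_n(O_k)>0$ for all $k$. Differentiation along the segment from $\widehat F_n$ to a probability measure $H$ gives
$$\sum_k\frac{H(O_k)}{\widehat F_n(O_k)}\le n.\tag{2.1}$$
In particular
$$\sum_k\frac{1_{\{t\in O_k\}}}{\widehat F_n(O_k)}\le n\quad\text{for all }t,\text{ with equality }\widehat F_n\text{-a.e.},\tag{2.2}$$
because the left side has $\widehat F_n$-integral $n$.

For $t\in\mathcal T$ and $z\in\mathcal Z$ write $t\succ z$ if $t\notin z$, and $z\succ t$ if $t\in z$. Let $Q$ be the measure on $\mathcal O$ equal to $F$ on $\mathcal T$ and to $G$ on $\mathcal Z$. Then (1.1) reads
$$P(do)=w(o)Q(do),\qquad w(o)=Q\{o':o\succ o'\}.$$

A *comparison* consists of numbers $q_k\ge0$ and a measure $\widetilde Q\ge\sum_kq_k\delta_{O_k}$ whose restrictions $H$ to $\mathcal T$ and $\Gamma$ to $\mathcal Z$ are probability measures. It may depend on the data and on $F,G$. With $\widetilde w(o)=\widetilde Q\{o':o\succ o'\}$ define
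$$\alpha_k=nq_kw(O_k),\qquad\beta_k=\frac{\widetilde w(O_k)}{w(O_k)},\qquad D_n=\sum_k\big(\rho(\alpha_k)+\rho(\beta_k)\big),$$
where $\rho(x)=1-x+3(1-\sqrt x)^2$. The function $\rho$ is convex, $\rho\ge-1/2$, $\rho(1)=0$ and $\rho(0)=4$. Finally put
$$r_i=\frac{n\pi(T_i)\widehat F_n(\{T_i\})}{m_i},\qquad r_j=\frac{\widehat F_n(Z_j)}{F(Z_j)},$$
where $m_i$ is the number of exact observations equal to $T_i$. The following lemma is deterministic.

**Lemma 2.1** *For every comparison the following hold.*

*a)*
$$\sum_i\frac{(\sqrt{\alpha_i}-r_i\sqrt{\beta_i})^2}{r_i}+\sum_j\frac{(\sqrt{\beta_j}-r_j\sqrt{\alpha_j})^2}{r_j}\le2\sum_k\big(1-\sqrt{\alpha_k\beta_k}\big).\tag{2.3}$$

*b) Let $\widehat F$ be an ML-estimator for a sample obtained from $O_1,\dots,O_n$ by a total of $e\ge0$ deletions and insertions. Then there are $a_i\ge0$ such that*
$$\widehat F\ge\frac1n\sum_i\frac{a_i}{\pi(T_i)}\delta_{T_i},\qquad\sum_i(1-a_i)_+^2\le3D_n+7e.\tag{2.4}$$
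*In particular $D_n\ge0$.*

**Proof:** a) Since $H(\{t\})\ge\sum_{i:T_i=t}q_i$, inequality (2.1) implies
$$\sum_i\frac{\alpha_i}{r_i}+\sum_j\frac{\beta_j}{r_j}\le n.$$
Splitting $\widehat F_n\otimes\Gamma$ according to whether $t\notin z$ or $t\in z$ gives
$$n=n\int\widetilde w(t)\,\widehat F_n(dt)+n\int\widehat F_n(z)\,\Gamma(dz)\ge\sum_i\beta_ir_i+\sum_j\alpha_jr_j.$$
Adding these inequalities and subtracting $2\sum_k\sqrt{\alpha_k\beta_k}$ yields (2.3).

b) Let $\mathcal K$ be the set of retained indices and $n'$ the new sample size, so that $e=n+n'-2|\mathcal K|$. For $k\in\mathcal K$ define $r_k$ as before, using $\widehat F$ and the new multiplicities but the old $n$. The two inequalities above hold for sums over $\mathcal K$, with bounds $n'$ and $n$. Hence
$$\sum_{i\in\mathcal K}\frac{(\sqrt{\alpha_i}-r_i\sqrt{\beta_i})^2}{r_i}\le e+2\sum_{k\in\mathcal K}\big(1-\sqrt{\alpha_k\beta_k}\big).$$
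For $\alpha,\beta\ge0$ and $r>0$ we have
$$2(1-\sqrt{\alpha\beta})\le(1-\alpha)+(1-\beta)+2(1-\sqrt\alpha)^2+2(1-\sqrt\beta)^2,$$
$$\tfrac13(1-r)_+^2\le(1-\sqrt\alpha)^2+\frac{(\sqrt\alpha-r\sqrt\beta)^2}{r}+(1-\sqrt\beta)^2.$$
The second inequality follows from $1-r=(1-\sqrt\alpha)+(\sqrt\alpha-r\sqrt\beta)+r(\sqrt\beta-1)$. Using $\rho\ge-1/2$ for the deleted indices, we obtain
$$\sum_{i\in\mathcal K}(1-r_i)_+^2\le3e+3\sum_{k\in\mathcal K}\big(\rho(\alpha_k)+\rho(\beta_k)\big)\le3D_n+6e.$$
Take $a_i=r_i$ for $i\in\mathcal K$ and $a_i=0$ otherwise. □

We can now prove the main result.

**Theorem 2.2 (Consistency for arbitrary censoring sets.)** *There is a universal constant $C$ such that for all $F$, $G$, $n$ and $\varepsilon>0$*
$$\mathbb E\|\widehat F_n-F\|_\infty\le F\{\pi<\varepsilon\}+C\left(\frac{\log(2n)}{n}\int_{\{\pi\ge\varepsilon\}}\frac{dF}{\pi}\right)^{1/2}.\tag{2.5}$$
*If $\pi>0$ $F$-a.e., then $\|\widehat F_n-F\|_\infty\to0$ a.s.*

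**Proof:** Proposition 3.1 below provides a comparison with $\mathbb ED_n\le125\log(2n)$. Let $g=1_{\{\pi\ge\varepsilon\}}/\pi$ on $\mathcal T$ and $g=0$ on $\mathcal Z$. Put $U_n=\sup_J|(P_n-P)(g1_J)|$, where $J$ runs through the intervals. In the situation of Lemma 2.1 b),
$$F(J)-\widehat F(J)\le F\{\pi<\varepsilon\}+U_n+\frac1n\sum_ig(T_i)(1-a_i)_+.$$
Apply this to $J=[0,s]$ and $J=(s,1]$. Both $F$ and $\widehat F$ have mass one, so the Cauchy-Schwarz inequality gives
$$\|\widehat F-F\|_\infty\le F\{\pi<\varepsilon\}+U_n+\Big(P_ng^2\cdot\frac{3D_n+7e}{n}\Big)^{1/2}.\tag{2.6}$$
Here $Pg^2=\int_{\{\pi\ge\varepsilon\}}dF/\pi$. Taking $e=0$ and using Lemma 5.1 and Cauchy-Schwarz once more, we obtain (2.5).

Along the squares $n=\nu^2$ the numbers $\mathbb ED_n/n$ are summable, so $D_n/n\to0$ a.s. along this subsequence. Also $U_n\to0$ a.s. and $P_ng^2\le\varepsilon^{-2}$. Every sample of size between $\nu^2$ and $(\nu+1)^2-1$ arises from the first $\nu^2$ observations by at most $2\nu$ insertions. Thus (2.6) gives $\limsup_n\|\widehat F_n-F\|_\infty\le F\{\pi<\varepsilon\}$ a.s. along the full sequence. Let $\varepsilon\downarrow0$. □

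The order in (2.5) is correct up to the logarithm. Indeed, if $Z$ is either $\emptyset$ or $\mathcal T$, then $\pi$ is constant and the data amount to about $n\pi$ exact observations.

Now let a covariate $X\in[0,1]^d$ be observed as well. Given $X=x$, let $T$ and $Z$ be independent with distributions $F_x$ and $G_x$, where $F_x$ has a jointly measurable density $f(t,x)$. Put $\pi(t,x)=G_x\{z:t\notin z\}$. Divide $[0,1]^d$ into $k_n$ congruent cubes. Let $\widehat F_{n,x}$ be an ML-estimator computed from the observations in the cube $B(x)$ containing $x$, chosen arbitrarily if there are none.

**Theorem 2.3 (Consistency with covariates.)** *If $\pi(T,X)>0$ a.s., $k_n\to\infty$ and $k_n/n\to0$, then*
$$\mathbb E\int\|\widehat F_{n,x}-F_x\|_\infty\,P^X(dx)\to0.$$

**Proof:** Let $F_B$ and $G_B$ be the distributions of $T$ and $Z$ given $X\in B$, and let $\pi_B$ correspond to $G_B$. Put $\tau_B=\mathbb E(\|F_X-F_B\|_{TV}\mid X\in B)$. Averaging over cubes is a contraction of $L^1(dt\otimes P^X)$, in which continuous functions are dense. Hence $\mathbb E\tau_{B(X)}\to0$.

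Given $X\in B$, the distribution of $(T,Z)$ is within $\tau_B$ of $F_B\otimes G_B$ in total variation. Condition on the number $N_B\ge1$ of observations in $B$. They can be coupled with a sample from this product model so that $\mathbb Ee\le2N_B\tau_B$. By (2.6), the conditional expectation of $\|\widehat F_{n,x}-F_B\|_\infty$ for $x\in B$ is at most
$$F_B\{\pi_B<\varepsilon\}+\frac{C'}{\varepsilon}\Big(\frac{\log(2N_B)}{N_B}+\tau_B\Big)^{1/2}$$
with a universal $C'$. For $X$ independent of the sample, $\mathbb E(1+N_{B(X)})^{-1}\le k_n/n$. So the second term and the empty cubes contribute $o(1)$ after averaging over $B$.

The first term averages to $\mathbb P(E_n)$, where $E_n=\{\pi_{B(X)}(T)<\varepsilon\}$. The same coupling shows that
$$\mathbb E\big(\pi(T,X)1_{E_n}\big)=\mathbb P(E_n,\,T\notin Z)\le\varepsilon+\mathbb E\tau_{B(X)}.$$
Thus $\limsup_n\mathbb P(E_n)\le\mathbb P(\pi(T,X)<\sqrt\varepsilon)+\sqrt\varepsilon$, which tends to zero with $\varepsilon$. □

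**Example 2.4 (More information can destroy consistency.)** Let $F$ be uniform. Choose an uncountable Borel null set $N\subset[0,1/8]$ and a Borel isomorphism $t\mapsto E_t$ from $N$ onto the space of finite subsets of $[0,1]$. Let $J_1,\dots,J_4$ be the quarters of $[0,1]$ with $N$ removed. Independently of each other and of $T$, draw $U$ uniformly from $[0,1]$ and $(l,l')$ uniformly from $\{(1,2),(3,4)\}$. Put
$$Z'=J_l\cup\{t\in N:U\in E_t\},\qquad Z''=J_{l'}\cup\{t\in N:U\notin E_t\}.$$
Theorem 2.2 applies to $Z=Z'\cup Z''$, for which $\pi=1/2$ a.e.

Suppose instead that a censored observation reports the part $Z'$ or $Z''$ containing $T$. The variables $U_k$ are a.s. distinct, so the reported parts have a common point. Eventually all their common points lie in $N$. A maximizer of (1.2) spreads some mass $x_l$ evenly over the exact observations in $J_l$ and puts the remaining mass $p$ on common points. These masses maximize
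$$\sum_{l=1}^4\big(n_l\log x_l+n_l'\log(x_l+p)\big),\qquad x_1+\dots+x_4+p=1,$$
where the counts satisfy $n_l/n\to1/8$ and $n_l'/n\to1/8$ a.s. The limiting criterion is strictly concave, with maximum at $x_l=1/6$, $p=1/3$. Hence $\widehat F_n(N)\to1/3$ a.s. Since $F([0,1/8])=1/8$, every ML-estimator is inconsistent.

## 3 A moment inequality for a stratified comparison

The natural comparison gives $O_k$ the weight $1/(nw(O_k))$. These weights may have infinite variance, so we normalize them separately on dyadic level sets of $w$. The symmetry of the model then bounds the cost of each level by a constant.

**Proposition 3.1** *For all $F$, $G$ and $n$ there is a comparison with $\mathbb ED_n\le125\log(2n)$.*

The proof uses an elementary bound for ratio estimators.

**Lemma 3.2** *Let $(V_l,I_l)$, $1\le l\le N$, be iid with values in $[1,2]\times\{0,1\}$. Let $p=\mathbb E(V_1I_1)/\mathbb EV_1>0$ and $\widetilde p=\sum V_lI_l/\sum V_l$. Then*
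$$\mathbb E\,p\,\rho(\widetilde p/p)\le\frac{16(1-p)}{N}.$$

**Proof:** The variables $X_l=V_l(I_l-p)$ are centered, and both $\mathbb E|X_l|$ and $\mathbb EX_l^2$ are at most $4p(1-p)$. Since $\widetilde p-p=\sum X_l/\sum V_l$,
$$\mathbb E(\sqrt{\widetilde p}-\sqrt p)^2\le\frac{\mathbb E(\widetilde p-p)^2}{p}\le\frac{4(1-p)}N.$$
With $V'=V_2+\dots+V_N$, which is independent of $X_1$,
$$|\mathbb E(\widetilde p-p)|=N\Big|\mathbb EX_1\Big(\frac1{V_1+V'}-\frac1{1+V'}\Big)\Big|\le\frac{\mathbb E|X_1|}{N}\le\frac{4(1-p)}N.$$
The claim follows from $p\rho(\widetilde p/p)=p-\widetilde p+3(\sqrt{\widetilde p}-\sqrt p)^2$. □

**Proof of Proposition 3.1:** Let $K=\lceil\log_2n\rceil$. Divide each of $\mathcal T$ and $\mathcal Z$ into the regular strata $\{2^{-\nu-1}<w\le2^{-\nu}\}$, $0\le\nu<K$, and the residual stratum $\{w\le2^{-K}\}$. Discard strata of $Q$-measure zero.

For a regular stratum $S$ let $N_S$ be the number of observations in $S$, and put $W_S=\sum_{k:O_k\in S}1/w(O_k)$. If $N_S\ge1$, define
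$$q_k=\frac{Q(S)}{w(O_k)W_S}\quad(O_k\in S),\qquad\widetilde Q|_S=\sum_{k:O_k\in S}q_k\delta_{O_k}.$$
On all other strata put $\widetilde Q=Q$ and $q_k=0$. Every stratum keeps its mass, so this is a comparison.

We first treat the $\alpha_k$. The two residual strata together have $P$-measure at most $2/n$, so they contribute at most $2\rho(0)=8$ in expectation. On a regular stratum of level $\nu$ we have $\alpha_k=\alpha:=\mu/W_S$, where $\mu=nQ(S)=\mathbb EW_S$. Moreover
$$N_S\le2^{-\nu}W_S,\qquad\operatorname{Var}W_S\le2^{\nu+1}\mu,\qquad\operatorname{Cov}(N_S,W_S)\le\mu.$$
Using $1-\alpha\le\alpha^{-1}-1$, and reading the left sides as zero when $N_S=0$, we get
$$\mathbb EN_S(1-\alpha)\le\frac{\mathbb EN_S(W_S-\mu)}{\mu}\le1,\qquad\mathbb EN_S(1-\sqrt\alpha)^2\le2^{-\nu}\frac{\mathbb E(W_S-\mu)^2}{\mu}\le2.$$
So each regular stratum contributes at most 7, and
$$\mathbb E\sum_k\rho(\alpha_k)\le14K+8.\tag{3.1}$$

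We turn to the $\beta_k$. For a stratum $S$ and a point $o$ on the opposite side of $\mathcal O$, put
$$p_S(o)=\frac{Q\{o'\in S:o\succ o'\}}{Q(S)},$$
and define $\widetilde p_S(o)$ in the same way from $\widetilde Q$. Since exactly one of $o\succ o'$ and $o'\succ o$ holds, integration over the opposite side gives
$$Q(S)\int\big(1-p_S(o)\big)\,Q(do)=\int_Sw\,dQ=P(S).\tag{3.2}$$

Condition on $O_1=o$. If $p_S(o)=0$, then $\widetilde p_S(o)=0$ a.s. Jensen's inequality therefore yields
$$w(o)\rho(\beta_1)\le\sum_{S:\,p_S(o)>0}Q(S)\,p_S(o)\,\rho\Big(\frac{\widetilde p_S(o)}{p_S(o)}\Big).\tag{3.3}$$
Residual strata and strata without observations contribute zero. Given $N_S\ge1$, the observations in a regular stratum are iid with distribution $P(\cdot\mid S)$. Lemma 3.2 applies with $V=2^{-\nu}/w$, $I=1_{\{o\succ\,\cdot\}}$ and $p=p_S(o)$. Also $N_S$ is binomial with parameters $n-1$ and $P(S)$, so
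$$\mathbb E\frac{1_{\{N_S\ge1\}}}{N_S}\le\mathbb E\frac2{N_S+1}\le\frac2{nP(S)}.$$
Integrating (3.3) with respect to $Q$ and using (3.2), we find
$$\mathbb E\sum_k\rho(\beta_k)\le n\sum_{S\text{ regular}}\frac{32\,Q(S)}{nP(S)}\int\big(1-p_S(o)\big)\,Q(do)\le64K.$$
With (3.1) this gives $\mathbb ED_n\le78K+8\le125\log(2n)$. □

**Remark 3.3** *a) The order structure of $[0,1]$ enters Theorem 2.2 only through $U_n$. The theorem therefore holds on any standard Borel space, for the supremum over a countable VC-class of sets, with $C$ depending on its dimension. The censoring sets remain arbitrary.*

*b) The logarithm in (2.5) counts the strata. We do not know whether it can be removed in general. For a fixed model with $\pi$ bounded below, the next section gives the rate $n^{-1/2}$.*

## 4 The limit distribution of the ML-estimator

In this section $\pi\ge c>0$ $F$-a.e. The score operator $A:L^2(F)\to L^2(P)$ and its adjoint are
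$$Ah(t)=h(t),\qquad Ah(z)=\frac1{F(z)}\int_zh\,dF,\qquad A^*g(t)=\pi(t)g(t)+\int1_{\{t\in z\}}g(z)\,G(dz).$$
Since $A^*A\ge c$, we may define $\psi_\varphi=A(A^*A)^{-1}\varphi$ for $\varphi\in L^2(F)$. After centering, this is the efficient influence function for $F\varphi$ (van der Vaart (1998, section 25.5)).

Write $\widehat F_n=\widehat F_n^\circ+R_n$, where $\widehat F_n^\circ$ is the restriction to the exact observations, and let $p_n$ be the total mass of $R_n$. Call $G$ *intersecting* if $F(Z)>0$ a.s. and any finite number of independent copies of $Z$ have a common point a.s. (This event is measurable after completion, by the projection theorem.) Put $Y(z)=1/F(z)$ on $\mathcal Z$ and $Y=0$ on $\mathcal T$. Then $PY=G\{z:F(z)>0\}\le1$, and in the intersecting case $PY^2=\mathbb E(1/F(Z))$. Let $\mathbb G_n=\sqrt n(P_n-P)$.

**Theorem 4.1 (Limit distribution.)**

*a) If $G$ is not intersecting, then $\mathbb P(p_n=0)\to1$.*

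*b) If $G$ is intersecting and $\mathbb E(1/F(Z))=\infty$, then $\sqrt n\,p_n=o_P(1)$.*

*In both cases, for every $\varphi\in L^2(F)$,*
$$\sqrt n(\widehat F_n^\circ-F)\varphi=\mathbb G_n\psi_\varphi+o_P(1),\tag{4.1}$$
*and $s\mapsto\sqrt n(\widehat F_n-F)([0,s])$ converges weakly in $\ell^\infty[0,1]$ to the centered Gaussian process with the efficient covariance.*

*c) If $G$ is intersecting and $\mathbb E(1/F(Z))<\infty$, then $W=Y-A(A^*A)^{-1}A^*Y$ has mean zero and positive variance, and*
$$\sqrt n\,p_n=\frac{(\mathbb G_nW)_+}{PW^2}+o_P(1),\tag{4.2}$$
$$\sqrt n(\widehat F_n^\circ-F)\varphi=\mathbb G_n\psi_\varphi-\sqrt n\,p_n\,P(Y\psi_\varphi)+o_P(1).\tag{4.3}$$

We need a second comparison, for which the weights $Y_j=Y(Z_j)$ must be shrunk slightly.

**Lemma 4.2** *There are $\gamma_j\in[0,1]$ with $\sum_j\gamma_jY_j\le n$ and $\sum_j(1-\gamma_j)^2=O_P(1)$.*

**Proof:** Let $\gamma$ minimize the second sum under the stated constraints. We may assume $P\{Y>0\}>0$. Fix $L>0$. For large $n$ there is $b>0$ such that $U_k=\min(Y(O_k)/b,1)$ satisfies $n\mathbb EU_k^2=L$. The sum $\sum U_k$ has mean at most $n/b$, the sum $\sum U_k^2$ has mean $L$, and both have variance at most $L$. With probability at least $1-8/L$ both are within $L/2$ of their means. In that event
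$$\sum_j(1-U_j)Y_j=b\sum_k(U_k-U_k^2)\le n,$$
so the minimum is at most $\sum U_k^2\le3L/2$. □

**Proof of Theorem 4.1:** Call a random vector *bounded* if its Euclidean norm is $O_P(1)$, and *small* if in addition its maximum norm is $o_P(1)$. We write $|H|$ for total mass and $\pi_i=\pi(T_i)$.

*Step 1: The incidence matrix.* Put $\kappa(t,z)=\kappa(z,t)=1_{\{t\in z\}}/(\pi(t)F(z))$, and $\kappa=0$ for two points on the same side of $\mathcal O$. Then $\iint\kappa^2\,dP\,dP\le2/c$. Let $M_{ij}=\kappa(T_i,Z_j)/n$. For bounded functions $h$ on $\mathcal T$ and $g$ on $\mathcal Z$, the latter extended by zero, Lemma 5.2 a) shows that
$$(Mg)_i-A^*g(T_i)/\pi_i\quad\text{and}\quad(M^\top h)_j-Ah(Z_j)\quad\text{are small.}\tag{4.4}$$
In particular $\xi_i=(M1)_i+1-1/\pi_i$ and $\eta_j=(M^\top1)_j-1$ are small.

Thus the row and column sums of $M$ are uniformly $O_P(1)$, and so is its operator norm. Since $Y$ is integrable, $\max_jY_j=o_P(n)$, so the entries of $M$ are uniformly $o_P(1)$. The Euclidean norms of its rows and columns are therefore uniformly $o_P(1)$. It follows that $M$ and $M^\top$ map bounded vectors to small vectors.

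*Step 2: Application of Lemma 2.1.* Let $F_n=n^{-1}\sum_i\delta_{T_i}/\pi_i$, so that $|F_n|=1+O_P(n^{-1/2})$. Take the comparison with $q_i=1/(n\pi_i|F_n|)$ and $q_j=\gamma_jY_j/n$, placing the remaining mass of $\Gamma$ at $\emptyset$. Then
$$\alpha_i=\frac1{|F_n|},\qquad\beta_i=1-\xi_i+\big(M(1-\gamma)\big)_i,\qquad\alpha_j=\gamma_j,\qquad\beta_j=\frac{1+\eta_j}{|F_n|}.$$
The vectors $(\alpha_i-1)$ and $(\beta_k-1)$ are small, and $(\alpha_j-1)$ is bounded. Splitting $H\otimes\Gamma$ as in Lemma 2.1 gives $\sum_k\alpha_k\beta_k=n$. Hence the right side of (2.3) equals $\sum_k(1-\sqrt{\alpha_k\beta_k})^2=O_P(1)$.

Put $u_k=1-1/r_k$. The first sum in (2.3) shows that $\max_i(r_i+1/r_i)=O_P(1)$, and then that $(r_i-1)$ and $(u_i)$ are bounded. Consequently $\|\widehat F_n^\circ-F_n\|_{TV}$ and $p_n$ are $O_P(n^{-1/2})$.

Next put $s_j=\widehat F_n^\circ(Z_j)Y_j=\sum_iM_{ij}r_i$. By Step 1, $(s_j-1)$ is small. With probability tending to one, all $r_j=s_j+R_n(Z_j)Y_j$ are therefore at least $1/2$. The second sum in (2.3) now shows that $(\sqrt{\beta_j}/r_j-\sqrt{\alpha_j})$ is bounded, and hence so is $(u_j)$. We record the identities
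$$u_i=(r_i-1)(1-u_i),\qquad u_j=(s_j-1)(1-u_j)+\frac{R_n(Z_j)}{\widehat F_n(Z_j)}.\tag{4.5}$$

*Step 3: The mass $p_n$.* Define
$$G_n=\frac1n\sum_jY_j\delta_{Z_j},\qquad\widehat G_n=\frac1n\sum_j\frac{\delta_{Z_j}}{\widehat F_n(Z_j)}=\frac1n\sum_jY_j(1-u_j)\delta_{Z_j}.$$
Since $\sum_jY_j^2=o_P(n^2)$, we have $\|\widehat G_n-G_n\|_{TV}=o_P(1)$. By (2.2),
$$\widehat G_n\{z:t\in z\}\le1\quad\text{for all }t,\text{ with equality }R_n\text{-a.e.}\tag{4.6}$$

Suppose that $G$ is not intersecting. Then for some $m$ the probability $\theta$ that $m$ independent copies of $Z$ all have positive $F$-measure and share a point is less than one. We have
$$\sup_tG_n\{z:t\in z\}^m\le G_n^{\otimes m}\{z_1\cap\dots\cap z_m\ne\emptyset\}=\theta+o_P(1).$$
Indeed, Lemma 5.2 c) applies to the terms with distinct indices, and the others contribute at most $m^2|G_n|^{m-1}\max_jY_j/n=o_P(1)$. So with probability tending to one the inequality in (4.6) is strict for all $t$. This proves a).

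If $G$ is intersecting, the observed sets have a common point a.s., and (4.6) gives
$$|\widehat G_n|\le1,\qquad p_n\big(1-|\widehat G_n|\big)=0,\qquad R_n(Z_j)=p_n\ \text{ for all }j.\tag{4.7}$$
By (4.5) the vector $p_nY_j/(s_j+p_nY_j)$ is bounded, so $\sum_j\min(1,p_nY_j)^2=O_P(1)$. If $PY^2=\infty$, the law of large numbers for truncations of $Y^2$ gives $\sum_j\min(1,\varepsilon Y_j/\sqrt n)^2\to\infty$ a.s. for every $\varepsilon>0$. This proves b).

*Step 4: Linearization.* For $\varphi\in L^2(F)$,
$$\sqrt n\,\big|(\widehat F_n^\circ-F_n)\varphi\big|\le\frac1c\Big(\sum_i(r_i-1)^2\Big)^{1/2}\Big(\frac1n\sum_i\varphi(T_i)^2\Big)^{1/2},\tag{4.8}$$
while $\sqrt n(F_n-F)\varphi$ is centered with variance at most $F\varphi^2/c$. These bounds allow us to extend expansions from a dense subset of $L^2(F)$.

We claim that for $g\in L^2(P)$ vanishing on $\mathcal T$,
$$\frac1n\sum_jg(Z_j)(s_j-1)=(\widehat F_n^\circ-F)A^*g+o_P(n^{-1/2}).\tag{4.9}$$
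The left side equals $n^{-1}\sum_jg(Z_j)\eta_j+n^{-1}\sum_i(r_i-1)(Mg)_i$. For bounded $g$ the first term is $(F_n-F)A^*g+O_P(1/n)$ by Lemma 5.2 b). The second is $(\widehat F_n^\circ-F_n)A^*g+O_P(1/n)$ by (4.4). General $g$ follow by approximation, since $(s_j-1)$ is bounded.

The equality in (2.2) at $t=T_i$, divided by $n\pi_i$, reads
$$u_i+\sum_jM_{ij}u_j=\xi_i.$$
Let $h$ be bounded and $g=1_{\mathcal Z}Ah$. Multiply by $h(T_i)/n$ and sum over $i$. By (4.4) and Lemma 5.2 b),
$$\frac1n\sum_ih(T_i)u_i+\frac1n\sum_jg(Z_j)u_j=(P_n-P)g+O_P(1/n).$$
Insert (4.5). The terms containing $(r_i-1)u_i$ or $(s_j-1)u_j$ contribute $O_P(1/n)$. Further,
$$\frac1n\sum_ih(T_i)(r_i-1)=(\widehat F_n^\circ-F)(\pi h)-(P_n-P)(1_{\mathcal T}Ah).$$
By a) and (4.7), in all cases $\int g(z)R_n(z)\,\widehat G_n(dz)=p_nP(Yg)+o_P(n^{-1/2})$. Using (4.9) and $A^*Ah=\pi h+A^*g$, we arrive at
$$(\widehat F_n^\circ-F)A^*Ah+p_nP(Y\,Ah)=(P_n-P)Ah+o_P(n^{-1/2}).$$
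In cases a) and b) the second term is negligible. The functions $A^*Ah$ with $h$ bounded are dense in $L^2(F)$, so (4.1) and (4.3) follow.

By Lemma 5.1 and (4.8), applied to indicators of intervals, the process $\sqrt n(\widehat F_n^\circ-F)([0,s])$ is asymptotically equicontinuous for the semimetric $F((s,s'])$. In cases a) and b) the contribution of $R_n$ is uniformly negligible, which gives the weak convergence.

*Step 5: Case c).* The function $W$ is the component of $Y$ orthogonal to the range of $A$. Since $A1=1$, we have $PW=0$. If $W=0$, then $Y=Ah$ with $h=0$ $F$-a.e., contradicting $PY=1$.

Now $\max_jY_j=o_P(\sqrt n)$, so $r_j=s_j+p_nY_j$ tends to one in probability, uniformly in $j$. Since $u_j=(s_j-1+p_nY_j)/r_j$,
$$\frac1n\sum_jY_ju_j=\frac1n\sum_jY_j(s_j-1)+p_nPY^2+o_P(n^{-1/2}).$$
Apply (4.9) with $g=Y$, and (4.3) with $\varphi=A^*Y$, for which $\psi_\varphi=Y-W$. The right side becomes $(P_n-P)(Y-W)+p_nPW^2+o_P(n^{-1/2})$. Hence
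$$|\widehat G_n|-1=(P_n-P)W-p_nPW^2+o_P(n^{-1/2}).$$
By (4.7) the left side is nonpositive, and it vanishes when $p_n>0$. This is (4.2). □

**Remark 4.3** *Case c) does occur. Let $F$ be uniform, and let $Z$ be $[0,\frac12]$ or $[\frac12,1]$ with equal probability. Then $A^*Y=1$ and $W=Y-1=\pm1$. The ML-estimator puts mass $p_n$ at $\frac12$, and $\sqrt n\,p_n$ converges in distribution to $N_+$ with $N$ standard normal. For $0<s<\frac12$ the limit of $\sqrt n(\widehat F_n-F)([0,s])$ is the efficient normal variable minus an independent copy of $sN_+$. The rotated dense open set of the introduction gives the same limit for $p_n$, although there no point is censored with probability one.*

## 5 Appendix: Some results on empirical processes and U-statistics

**Lemma 5.1** *Let $g\in L^2(P)$. The class $\{g1_J:J\subset\mathcal T\text{ an interval}\}$ is Glivenko-Cantelli and Donsker, and for a universal constant $C_0$*
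$$\mathbb E\sup_J|(P_n-P)(g1_J)|\le C_0(Pg^2/n)^{1/2}.$$

**Proof:** This is a VC-subgraph class of universally bounded index with envelope $|g|$. See Theorems 2.4.3, 2.5.2, 2.6.7 and 2.14.1 in van der Vaart and Wellner (1996). □

**Lemma 5.2** *For $\chi\in L^2(P\otimes P)$ put $\chi_1(o)=\int\chi(o,\cdot)\,dP$, $\chi_2(o)=\int\chi(\cdot,o)\,dP$ and*
$$\zeta_k=\frac1n\sum_{l\ne k}\chi(O_k,O_l)-\chi_1(O_k).$$

*a) $\mathbb E\sum_k\zeta_k^2\le\|\chi\|_2^2$ and $\max_k|\zeta_k|=o_P(1)$.*

*b) $n^{-1}\sum_k\zeta_k=(P_n-P)\chi_2+O_P(1/n)$.*

*c) A U-statistic of any fixed order with integrable kernel converges a.s. to its mean.*

**Proof:** The inequality in a) follows by computing the mean and variance of $\zeta_k$ given $O_k$. For bounded $\chi$ the second claim follows from Hoeffding's inequality and a union bound. In general, write $\chi$ as a bounded kernel plus one of small $L^2$-norm, and apply the first claim to the latter. Part b) is the Hoeffding decomposition, whose degenerate term has variance $O(n^{-2})$. For this and for c) see Serfling (1980, Chapter 5). □
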